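# On the Stability of Electricity Market Dynamics under Price-Taking Bids of Arbitrary Speed and Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market that clears at the timescale of frequency control must be stable although its operator cannot choose how participants revise their bids. You et al. proved stability for prescribed update rules and showed that another rational rule can cause instability. We work in their model: linearized swing dynamics, line limits, known constant demand and price-taking generators. We let generators revise their bids at any speed, at any times, by jumps, and from information with bounded delay. We require only that each moves its bid toward, and not past, a value that equates its price and its marginal cost at a recent dispatch. For strictly convex costs, given bounds on their curvature and on the delay, we construct one market that is stable uniformly over all such behavior and always restores the nominal frequency. It reaches the optimal dispatch and locational marginal prices unless some generator settles for a price different from its marginal cost. For strongly convex costs, an adaptive version converges without knowing either bound. We also prove that the usual bid formats cannot be robust in a smooth, finite-dimensional, time-invariant market. Suppose that the bids at a nondegenerate equilibrium track the optimal dispatch, or track the optimal prices with at most $n-2$ congested lines on $n$ buses. Then gradient play destabilizes the market for suitable small step sizes, all constant except at most one, which fluctuates by an arbitrarily small fraction.

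## I. Introduction

When an electricity market clears within seconds, its prices and dispatch become control signals for the grid. The operator designs only part of this feedback loop. The remaining part is the way generators revise their bids. An operator may expect a generator to ask for more output when its price exceeds its marginal cost. It has little basis for predicting how fast or how often the generator will do so.

The coupling of markets and swing dynamics was first studied in [2]. Later designs derive prices from primal-dual algorithms for economic dispatch and prove convergence for specified bidding rules [3]–[6]. In [5] these rules are implemented in discrete time with sufficiently frequent updates. Without grid dynamics, [7] proves that a bid adjustment algorithm reaches a neighborhood of the optimum and tolerates perturbations of its step sizes.

You, Jiang, Yeung, Gayme and Mallada [1] unified several such designs through a condition called *alignment*, which makes the whole loop a saddle flow. They also found a rational but misaligned rule that destabilizes their market. They repaired this case by regularization, for quadratic costs and constant step sizes, and called for market laws that are robust to diverse behavior. This leaves a basic question: can a market be stable and efficient when it knows only that bids move in the direction of each bidder's interest?

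*Contributions of this work:* We answer this question in the model of [1], with linearized swing dynamics, known constant demand and price takers.

First, we construct such a market (Theorem 1). Each generator bids the intercept of an offer curve that is steeper than its marginal cost. The operator needs upper bounds on the curvature of the strictly convex costs and on the age of the generators' information. Stability then holds uniformly over all bidding paths that move toward, and not past, a recent break-even bid. Efficiency follows if no generator settles for a gap between price and marginal cost. With strongly convex costs and a uniform response time, convergence is exponential.

Second, for strongly convex costs, we remove the need to know the two bounds (Theorem 2). The resulting market uses only network data, demand and its own observations, and it still converges to the optimum.

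Third, we show that the change of bid format is necessary for smooth, finite-dimensional, time-invariant markets with a nondegenerate equilibrium (Theorem 3). Suppose that equilibrium bids equal the optimal dispatch, or equal the optimal prices with at most $n-2$ congested lines. Then slow gradient players can destabilize the market, even if only one step size varies and by an arbitrarily small fraction. With quadratic costs and no congestion, this covers all three designs of [1], for every tuning of the market.

Several ingredients come from earlier work. Intercept bids appear in energy sharing, where [8] proves convergence of one prescribed iteration. Designing prices so that a whole class of behaviors descends one potential is the idea of evolutionary implementation [9]. Asynchronous convergence is known for particular rules in Fisher markets [10], [11]. Our closest mathematical precedent is incremental majorization-minimization [12], [13]. With instantaneous clearing, complete rebids, no delay and no grid, our loop reduces to the block-coordinate method of [13], and our Lyapunov function to its forward-backward envelope. The new steps handle arbitrary delayed bidding paths and the frequency feedback, using dissipation inequalities of the counterclockwise type [14]. Theorem 2 borrows the principle of unfalsified control [15]. Theorem 3 uses classical parametric resonance [16], which [17] recently exhibited in a particular primal-dual learning algorithm.

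Section II gives the model. Section III presents the robust market and Section IV the impossibility result. Section V concludes, and the proofs are in the Appendix.

*Notation:* We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\operatorname{conv}$ for the convex hull. The oscillation of a scalar function on an interval $I$ is $\operatorname{osc}_I y:=\sup_I y-\inf_I y$. The letter $C$ denotes positive constants whose value may change between occurrences.

## II. Problem Formulation and Setup

### A. Planner's Problem

Consider a connected network with $n$ buses and one generator per bus. As in [1], the deviations of the angles $\theta$ and frequencies $\omega$ obey

$$
\dot\theta=\omega,\qquad M\dot\omega=q-d-D\omega-L\theta. \tag{1}
$$

Here $q$ is the dispatch and $d$ is a constant demand known to the market. The inertia and damping matrices $M,D$ are diagonal and positive, and $L$ is the weighted Laplacian. The feasible dispatches form the compact polytope

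$$
\mathcal F:=\{q:\ \mathbf 1^T(q-d)=0,\ H^T(q-d)\le F\},
$$

where $H^T$ stacks the shift factors and $F$ the finite line limits in both directions. We assume that $\mathcal F$ is nonempty. Its normal cone at $q$ is

$$
N(q)=\{H\eta-\lambda\mathbf 1:\ \lambda\in\mathbb R,\ \eta\ge0,\ \eta^T(H^T(q-d)-F)=0\}.
$$

The planner minimizes $J(q):=\sum_jJ_j(q_j)$ over $\mathcal F$. The costs $J_j$ are private.

**Assumption 1.** Each marginal cost $J_j'$ is strictly increasing and Lipschitz with constant $\bar c_j$.

Our market keeps the dispatch bounded. Any strictly convex $C^2$ cost therefore meets this assumption after a modification outside the relevant range.

Let $q^*$ be the unique minimizer, and let $\pi^*:=\nabla J(q^*)$ be the locational marginal prices. A feasible dispatch $q$ and a price vector $\pi$ equal $(q^*,\pi^*)$ exactly when

$$
-\pi\in N(q)\quad\text{and}\quad \pi=\nabla J(q). \tag{2}
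$$

The second condition is incentive compatibility in the sense of [1]: each dispatch maximizes the generator's profit at its price. The goal is to reach (2) with $\omega=0$.

### B. Gradient Play

The three bidding rules studied in [1] are

$$
\dot p_j=\gamma_j\big(\pi_j-J_j'(p_j)\big), \tag{3a}
$$

$$
\dot\alpha_j=\gamma_j\big(q_j-(J_j')^{-1}(\alpha_j)\big), \tag{3b}
$$

$$
\dot\alpha_j=\gamma_j\big(q_j-(J_j')^{-1}(\pi_j)\big), \tag{3c}
$$

with quantity bids $p_j$, price bids $\alpha_j$ and constant step sizes $\gamma_j>0$. Rules (3a) and (3b) are aligned, and (3c) is misaligned. Economic reasoning supports the sign of each right-hand side, but does not determine its magnitude. Our model keeps only the sign.

### C. Rational Bidding of Individual Generators

The operator announces slopes $\rho_j>0$. A bid $\alpha_j$ stands for the offer curve $x\mapsto\alpha_j+\rho_jx$, and the generator's price lies on that curve:

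$$
\pi_j=\alpha_j+\rho_jq_j. \tag{4}
$$

Define the *break-even bid* at output $x$ and the *incentive gap* by

$$
\beta_j(x):=J_j'(x)-\rho_jx,\qquad e_j:=J_j'(q_j)-\pi_j=\beta_j(q_j)-\alpha_j.
$$

If $e_j>0$, the generator loses money on its last unit and wants to raise its offer. If $e_j<0$, it wants to lower it. In both cases it moves toward the break-even bid.

**Definition 1.** Generator $j$ is *rational with latency* $h>0$ if $\alpha_j(\cdot)$ is measurable and, for all $0\le s\le t$,

$$
\alpha_j(t)\in\operatorname{conv}\Big(\{\alpha_j(s)\}\cup\{\beta_j(q_j(r)):\ s-h\le r\le t\}\Big). \tag{5}
$$

This is a condition on the realized path, so the rule that produces it may be random, depend on history or be coordinated with other generators. Let $\hat q_j(t)$ be any sample or average of the dispatch over $[t-h,t]$. Condition (5) allows each of the following, and switching among them:

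- any absolutely continuous path with $\dot\alpha_j\,(\beta_j(\hat q_j)-\alpha_j)\ge0$;
- jumps that cover any fraction of the distance to $\beta_j(\hat q_j)$;
- exact best response, $e_j\equiv0$;
- inaction for any length of time.

In particular, (3c) is rational for every nonnegative time-varying step size. Rules (3a) and (3b) are rational when their right-hand sides are evaluated at the dispatched point $(q_j,\pi_j)$ of the offer curve, with $p_j=-\alpha_j/\rho_j$ as the quantity bid.

A generator that never revises its bid reveals nothing about its cost. Efficiency therefore needs one more condition.

**Definition 2.** Generator $j$ is *responsive* if convergence of $\alpha_j(t)$ and $q_j(t)$ implies $e_j(t)\to0$. It is *uniformly responsive* if there are $t_r,\kappa>0$ such that every interval $I\subset[0,\infty)$ of length $t_r$ satisfies

$$
\inf_I|e_j|\le\kappa\,(\operatorname{osc}_I\alpha_j+\operatorname{osc}_Iq_j). \tag{6}
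$$

For example, a generator that resets its bid to $\beta_j(\hat q_j)$ at least once in every period of some fixed length is uniformly responsive.

## III. Robust Market Dynamics

### A. Market Design

Let $T=\operatorname{diag}(\tau_j)\succ0$. The market sets prices by (4) and moves the dispatch according to

$$
q\in\mathcal F,\qquad -(T\dot q+\pi+\omega)\in N(q). \tag{7}
$$

This is the projected gradient flow for minimizing $(\alpha+\omega)^Tq+\frac12\sum_j\rho_jq_j^2$ over $\mathcal F$. In terms of multipliers it reads $\pi=\lambda\mathbf 1-H\eta-\omega-T\dot q$, which is the transient price of [1] with an added ramping term.

The design differs from the regularized market of [1] in three ways. Its virtual dispatch is fixed at zero. Its multipliers come from the projection and are not integrator states. Its slopes are large. Specifically, we require

$$
\rho_j>\bar c_j,\qquad \tau_j>\frac{m}{D_j}+4\rho_jh,\qquad\text{where } m:=\max_k\frac{M_k}{D_k}. \tag{8}
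$$

A *trajectory* satisfies (1) and (4) for $t\ge0$, and (7) almost everywhere, with $q$ locally Lipschitz on $[-h,\infty)$. For bounded measurable bids it exists and is unique, because the system is a Lipschitz perturbation of a maximal monotone inclusion [18]. The initial angles, frequencies, bids and dispatch history are arbitrary, subject to $q(0)\in\mathcal F$. After a load step, the operator can thus ramp the dispatch into $\mathcal F$ and start (7) from there.

### B. Stability and Efficiency

We measure the distance from the planner's goals by

$$
E(t):=J(q)-J(q^*)+\|e\|^2+\|\omega\|^2+\|\dot\omega\|^2,\qquad E_0:=E(0)+\int_{-h}^0\|\dot q\|^2.
$$

The quantity $E$ is nonnegative and vanishes only at the optimal steady state. The main result is the following (proof in Appendices A and B).

**Theorem 1.** *Let Assumption 1 and (8) hold. Consider any trajectory on which every generator is rational with latency $h$.*

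*(a) (Stability) For all $t\ge0$,*

$$
E(t)+\int_0^t\big(\|\dot q\|^2+\|\omega\|^2\big)\le CE_0,
$$

*where $C$ depends only on $M,D,L,\rho,T,\bar c$ and $h$.*

*(b) (Convergence) The bids, dispatch and prices converge, and $\omega,\dot\omega\to0$. The limits satisfy $-\bar\pi\in N(\bar q)$, and the physical line flows converge to values within their limits.*

*(c) (Efficiency and incentive compatibility) If every generator is responsive, then $(\bar q,\bar\pi)=(q^*,\pi^*)$.*

*(d) (Rate) If the costs are strongly convex and every generator is uniformly responsive, then $E(t)\le C\exp(-at)E_0$ for some $a>0$. Here $C$ and $a$ also depend on the modulus of strong convexity and on the constants in (6).*

Parts (a) and (b) place no condition on when or how fast anyone bids. A generator that stops responding can cause a loss of efficiency, but it cannot destabilize the grid.

**Corollary 1.** *Let the costs be strongly convex and satisfy Assumption 1, and let $\rho_j>\bar c_j$ and $\tau_j>m/D_j$. Suppose the generators follow (3c) with measurable, locally bounded step sizes $\gamma_j(t)\ge\underline\gamma>0$. Then every trajectory converges exponentially to the optimum.*

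*Proof.* The rule is rational for every $h>0$, so we may choose $h$ small enough for (8) and take a constant history. If $e_j$ has no zero on an interval $I$, then $\alpha_j$ moves monotonically there with speed at least $\underline\gamma\inf_I|e_j|/\bar c_j$. This gives (6), and Theorem 1(d) applies. ∎

**Remark 1.** The slope bound cannot be relaxed by more than a factor of two. Take two buses with $d=0$, costs $cx^2/2$, equal slopes $\rho$ and a slack line limit. Starting near the optimum at $q=(y,-y)$, let both generators jump to their break-even bids and wait for the market to settle. It does settle, by Theorem 1(b), since constant bids are rational for any costs. Each such round multiplies $y$ by $1-c/\rho$, up to an error that vanishes with the waiting time. The optimum is therefore unstable if $\rho<c/2$.

### C. Unknown Curvature and Latency

The operator can dispense with the bounds in (8) by testing them against the bids. For a level $\ell=0,1,\dots$, set

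$$
\rho_j=2^{\ell+1},\qquad h=2^\ell,\qquad \tau_j=m/D_j+5\rho_jh.
$$

Let $\mathcal C_\ell$ be the set of functions $\mu:\mathbb R\to\mathbb R$ with $|\mu(0)|\le2^\ell$ and all difference quotients in $[2^{-\ell},2^\ell]$.

The *audited market* starts at level $0$ and runs (4) and (7), with the convention $q(t)=q(0)$ for $t<0$. At each positive integer time it examines the bids received since the current level began, up to but excluding that time. The audit is passed if, for every $j$, these bids satisfy (5) with $h=2^\ell$ and some $\mu_j\in\mathcal C_\ell$ in place of $J_j'$. Otherwise the level increases by one, and generators may reset their bids arbitrarily. This market needs no information about costs or latency (proof in Appendix C).

**Theorem 2.** *Let the costs be strongly convex and satisfy Assumption 1. Suppose that every generator is responsive and, within each level, rational with some fixed finite latency. Then the audited market changes level finitely often, keeps the dispatch feasible, and achieves $(q,\pi,\omega)\to(q^*,\pi^*,0)$.*

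The audit requires storing the record of the current level. We do not claim the uniform bound of Theorem 1(a) across changes of level.

### D. Underlying Rationale: Majorization

Add to each as-bid cost the smallest constant that makes it cover the true cost at every output:

$$
\Psi_j(x,a):=ax+\frac{\rho_j}{2}x^2+K_j(a),\qquad K_j(a):=\max_y\Big\{J_j(y)-ay-\frac{\rho_j}{2}y^2\Big\}. \tag{9}
$$

The constant is finite because the offer curve is steeper than the marginal cost. The bound $\Psi_j(x,a)\ge J_j(x)$ is tight exactly when $a=\beta_j(x)$.

A generator that moves toward its current break-even bid lowers $\Psi_j$ by tightening this bound. The market lowers $\sum_j\Psi_j$ by reducing the as-bid cost, and it does not need to know $K_j$ to do so. Both sides descend the same function, so their relative speed does not matter. The two terms in the bound on $\tau_j$ absorb the effects of frequency feedback and of stale information.

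## IV. Fragile Market Dynamics

### A. Markets with Literal Bids

The equilibrium bids of our market are $\pi_j^*-\rho_jq_j^*$, which combine a price and a quantity. In [1] they equal $q_j^*$ or $\pi_j^*$. We now show that this difference decides whether a smooth market can be robust.

In this section the costs are $C^2$ with $J_j''>0$. Let the marginal costs be $J_j'+w_j$, where the shifts $w\in\mathbb R^n$ are unknown to the market. Write $q^*(w),\pi^*(w)$ for the optimum. Let $u\in\mathbb R^n$ collect the bids, and let $\xi$ be the state of the grid and the market, of any finite dimension. Consider the loop

$$
\dot\xi=f(\xi,u),\qquad \dot u_j=\gamma_j(t)\,r_j(\xi,u,w_j), \tag{10}
$$

where $f$ and $r$ are $C^1$ and $\partial r_j/\partial w_j\ne0$. Each rule in (3) has this form whenever dispatch and prices are $C^1$ functions of $(\xi,u)$. The market may be centralized and may know everything about the costs except $w$.

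An equilibrium at $w=0$ is *nondegenerate* if the Jacobian of $(f,r)$ in $(\xi,u)$ is invertible there. This holds whenever it is exponentially stable for some constant step sizes. A nondegenerate equilibrium extends to a $C^1$ family $(\xi(w),u(w))$ for small $w$.

**Definition 3.** The bids are *literal* if one of the following holds for all small $w$:

1. $u(w)=q^*(w)$;
2. $u(w)=\pi^*(w)$, and at most $n-2$ lines are at their limits at $q^*(0)$.

**Single-bus example.** With unit parameters and $d=0$, the aligned quantity market of [1] is

$$
\dot\omega=p-\omega,\qquad \dot\lambda=-p,\qquad \dot p=\gamma(t)(\lambda-\omega-p).
$$

It is stable for every constant $\gamma>0$. For small $\gamma$, it has a mode whose frequency is of order $\sqrt\gamma$ and whose damping is only of order $\gamma$. A small relative fluctuation of $\gamma$ at twice that frequency can overcome the damping.

### B. Instability

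Additional market states and regularization cannot remove this weakness (proofs in Appendices D and E).

**Theorem 3.** *Let (10) have a nondegenerate equilibrium with literal bids or, more generally, with $\partial u/\partial w$ singular at $w=0$. For every $\delta>0$ there are positive step sizes that make this equilibrium unstable. All of them are constant, except possibly one that switches periodically between two values $\gamma$ and $(1+\delta)\gamma$.*

**Corollary 2.** *Let $n\ge2$, let the costs be quadratic, and let no line be at its limit at the optimum. Then Theorem 3 applies to the aligned quantity market, the aligned price market and the regularized market of [1], for all positive market time constants and regularization coefficients.*

The destabilizing step sizes are small, so the theorem concerns generators that are slow relative to the market. It does not rule out tuning a market to a known positive lower bound on their speed.

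Corollaries 1 and 2 give a direct comparison. Under the same rule (3c) and with the same nearly constant step sizes, the regularized market is unstable while the market (7) converges exponentially.

## V. Conclusion

For price takers on a linearized network with known constant demand, a stable and efficient market does not require alignment. When offer curves are steeper than marginal costs and dispatch is sufficiently damped, it is enough that responsive generators move toward recent break-even bids. Smooth, finite-dimensional, time-invariant markets with literal bids cannot give this guarantee at a nondegenerate equilibrium.

Our results do not cover generators that exercise market power, nonlinear power flows or persistently varying demand. The damping condition in (8) is sufficient, and we do not claim that it is sharp.

## Appendix

### A. Two Dissipation Inequalities

Fix a generator and drop its index. By Assumption 1 and $\rho>\bar c$, the function $\beta$ is a decreasing bijection of $\mathbb R$ with difference quotients in $[-\rho,-(\rho-\bar c)]$. The maximum in (9) is attained at $y=\beta^{-1}(a)$. Hence

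$$
\partial_x\Psi=a+\rho x,\qquad \partial_a\Psi=x-\beta^{-1}(a),\qquad \Psi(x,\beta(x))=J(x).
$$

Integrating $\partial_a\Psi$ from $\beta(q)$ to $\alpha$ gives

$$
\frac{e^2}{2\rho}\le\Psi(q,\alpha)-J(q)\le\frac{e^2}{2(\rho-\bar c)}. \tag{11}
$$

Moreover, $\Psi$ is strictly convex in $(x,a)$. Indeed, it is the sum of $(a+\rho x)^2/(2\rho)$ and $K(a)-a^2/(2\rho)$, and the latter has the strictly increasing derivative $-J'(\beta^{-1}(a))/\rho$.

**Lemma 1.** *Let the generator be rational with latency $h$, and let $0\le s\le t$. Define the interval $\mathcal B:=\beta(q([s-h,t]))$ and*

$$
\Delta:=\alpha(t)-\alpha(s),\qquad R:=|\Delta|\max\{|\Delta|,\operatorname{dist}(\alpha(s),\mathcal B)\},
$$

$$
v_0:=\int_{s-h}^s|\dot q|,\qquad v_1:=\int_s^t|\dot q|.
$$

*Then*

$$
|\alpha(r)-\alpha(t)|\le\max\{|\Delta|,\rho(v_0+v_1)\}\quad\text{for all } r\in[s,t], \tag{12}
$$

$$
\Psi(q,\alpha)\Big|_s^t\le\int_s^t\pi\dot q-\frac{R}{8\rho}+\frac{4\rho}{3}\big(v_0^2+2v_1^2\big). \tag{13}
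$$

*Proof.* If $\alpha(r)$ lies between $\alpha(s)$ and $\alpha(t)$, then (12) is clear. Suppose it exceeds both. Applying (5) on $[s,r]$ gives $\alpha(r)\le\max\mathcal B$, and applying it on $[r,t]$ gives $\alpha(t)\ge\min\mathcal B$. The length of $\mathcal B$ is at most $\rho(v_0+v_1)$, so (12) follows. The remaining case is symmetric.

To prove (13), change first the bid and then the dispatch:

$$
\Psi\Big|_s^t-\int_s^t\pi\dot q=\int_{\alpha(s)}^{\alpha(t)}\big(q(s)-\beta^{-1}(a)\big)\,da+\int_s^t\big(\alpha(t)-\alpha(r)\big)\dot q(r)\,dr. \tag{14}
$$

Let $v:=\max\{v_0,v_1\}$. Suppose $\Delta>0$ and put $b:=\max\mathcal B$. Then $\alpha(t)\le b$ by (5), and $|q(s)-\beta^{-1}(b)|\le v$. For $a\le b$ it follows that

$$
q(s)-\beta^{-1}(a)\le v-(b-a)/\rho.
$$

Since $b-\alpha(s)\ge\max\{\Delta,\operatorname{dist}(\alpha(s),\mathcal B)\}$, the first integral on the right of (14) is at most

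$$
v\Delta-\frac{\Delta}{\rho}\Big(b-\alpha(s)-\frac\Delta2\Big)\le v|\Delta|-\frac{R}{2\rho}.
$$

The last bound also holds for $\Delta<0$, using $\min\mathcal B$, and trivially for $\Delta=0$.

We bound the second integral by (12). Because $R\ge\Delta^2$, the sum of $R/(8\rho)$ and the right side of (14) is at most

$$
v|\Delta|-\frac{3\Delta^2}{8\rho}+v_1\max\{|\Delta|,\rho(v_0+v_1)\}.
$$

Maximizing over $|\Delta|$ bounds this by

$$
\max\Big\{\frac{2\rho}{3}(v+v_1)^2,\ \frac{2\rho}{3}v^2+\rho v_1(v_0+v_1)\Big\}.
$$

Both entries are at most $\frac{4\rho}{3}(v_0^2+2v_1^2)$, since $v^2\le v_0^2+v_1^2$ and $2v_0v_1\le v_0^2+v_1^2$. ∎

**Lemma 2.** *The quadratic form*

$$
W:=\tfrac12\omega^TD\omega+\omega^TM\dot\omega+m\big(\dot\omega^TM\dot\omega+\omega^TL\omega\big)
$$

*is positive definite in $(\omega,\dot\omega)$. Along (1), almost everywhere,*

$$
\dot W\le\omega^T\dot q+m\dot q^TD^{-1}\dot q-\omega^TL\omega-m\|D^{1/2}\dot\omega-D^{-1/2}\dot q\|^2. \tag{15}
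$$

*Proof.* Positive definiteness follows bus by bus from $M_j^2<2mM_jD_j$, together with $L\succeq0$. Differentiating (1) gives

$$
M\ddot\omega+D\dot\omega+L\omega=\dot q. \tag{16}
$$

Therefore

$$
\dot W=\omega^T\dot q-\omega^TL\omega+\dot\omega^TM\dot\omega+2m\dot\omega^T(\dot q-D\dot\omega).
$$

Now use $M\preceq mD$ and complete the square. ∎

### B. Proof of Theorem 1

We first construct a Lyapunov functional that is common to all rational behaviors. We then prove convergence to a single point, and finally the rate.

**Step 1: Stability.** Let $\Psi:=\sum_j\Psi_j$ and

$$
U:=\Psi(q,\alpha)-J(q^*)+W,\qquad V(t):=U(t)+\frac{4h}{3}\sum_j\rho_j\int_{t-h}^t\dot q_j^2.
$$

By (11) and Lemma 2, $C^{-1}E\le U\le CE$.

Suppose $q$ is differentiable at $t>0$ and $\zeta\in N(q(t))$. The function $s\mapsto\zeta^Tq(s)$ has a local maximum at $t$, so $\zeta^T\dot q(t)=0$. Thus (7) gives

$$
(\pi+\omega)^T\dot q=-\dot q^TT\dot q\quad\text{almost everywhere}. \tag{17}
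$$

Let $0\le s\le t\le s+h$. Sum (13) over $j$, add the integral of (15), and use (17). The Cauchy–Schwarz inequality applied to $v_0$ and $v_1$ yields

$$
U(t)+\frac{4h}{3}\sum_j\rho_j\int_s^t\dot q_j^2\le V(s)-\int_s^tQ-\sum_j\frac{R_j}{8\rho_j}, \tag{18}
$$

where

$$
Q:=\sum_j\Big(\tau_j-\frac m{D_j}-4\rho_jh\Big)\dot q_j^2+\omega^TL\omega+m\|D^{1/2}\dot\omega-D^{-1/2}\dot q\|^2.
$$

Put $z:=(\dot q,\omega,\dot\omega)$. Feasibility and (1) confine $z$ to the subspace $\mathbf 1^T(M\dot\omega+D\omega)=0$. On this subspace $Q$ is positive definite. Indeed, by (8), $Q=0$ forces $\dot q=0$, $\dot\omega=0$ and $\omega\in\mathbb R\mathbf 1$, and the constraint then gives $\omega=0$. Hence $Q\ge\varepsilon\|z\|^2$ for some $\varepsilon>0$.

Let $t_k:=kh$, and let $\Delta_{j,k},R_{j,k}$ be the quantities of Lemma 1 on $[t_k,t_{k+1}]$. When $t=s+h$, the left side of (18) is $V(t)$. After decreasing $\varepsilon$ if necessary,

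$$
V(t_{k+1})\le V(t_k)-\varepsilon\int_{t_k}^{t_{k+1}}\|z\|^2-\varepsilon\sum_jR_{j,k}. \tag{19}
$$

Iterating (18) from any $s$, with a shorter last step, also gives

$$
U(t)+\varepsilon\int_s^t\|z\|^2\le V(s)\quad\text{for all } t\ge s\ge0. \tag{20}
$$

Since $V(0)\le CE_0$, this proves (a).

**Step 2: Convergence.** By (19), $z\in L^2$ and $\sum_kR_{j,k}<\infty$. By (16), $\ddot\omega\in L^2$ as well, so $\omega,\dot\omega\to0$. Also $\Delta_{j,k}\to0$. By (12), the oscillations of both $q$ and $\alpha$ on $[t_k,t_{k+1}]$ tend to zero. It therefore suffices to prove that $y^k:=(q(t_k),\alpha(t_k))$ converges.

This sequence is bounded, by compactness of $\mathcal F$ and (5) with $s=0$. Since $V(t_k)$ converges, $\Psi(y^k)$ converges to some $\Psi_\infty$.

Let $\bar y=(\bar q,\bar\alpha)$ be a limit point, with prices $\bar\pi$ and gaps $\bar e$. Choose times $s_k\in[t_k,t_{k+1}]$ at which (7) holds and $z(s_k)\to0$. The graph of $N$ is closed, so

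$$
-\bar\pi\in N(\bar q). \tag{21}
$$

Suppose $y^k$ does not converge to $\bar y$. Let $S:=\{j:\bar e_j\ne0\}$. Choose a closed ball around $\bar y$ that the sequence leaves infinitely often, and on which $|e_j|\ge2g$ for all $j\in S$ and some $g>0$.

Take $k_i\to\infty$ with $y^{k_i}\to\bar y$, and let $l_i$ be the first later index outside the ball. The steps tend to zero. Along a subsequence, $y^{l_i}$ therefore converges to a point $y'=(q',\alpha')$ on the boundary of the ball.

Let $j\in S$, let $i$ be large, and let $k_i\le k<l_i$. The interval $\mathcal B$ of Lemma 1 contains $\beta_j(q_j(t_k))$ and has length at most $g$. Its distance from $\alpha_j(t_k)$ is thus at least $g$, so $|\Delta_{j,k}|\le R_{j,k}/g$. Summing gives

$$
|\alpha_j(t_{l_i})-\alpha_j(t_{k_i})|\le g^{-1}\sum_{k\ge k_i}R_{j,k}\to0.
$$

Hence $\alpha_j'=\bar\alpha_j$ for $j\in S$. For $j\notin S$, we have $\partial_a\Psi_j(\bar q_j,\bar\alpha_j)=0$. Strict convexity and (21) now give

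$$
\Psi(y')>\Psi(\bar y)+\bar\pi^T(q'-\bar q)\ge\Psi(\bar y).
$$

This is a contradiction, because both values equal $\Psi_\infty$. Thus $y^k\to\bar y$.

Finally, (1) gives $L\theta\to\bar q-d$, so the line flows converge to those of the feasible dispatch $\bar q$. This proves (b). Responsiveness gives $\bar\pi=\nabla J(\bar q)$, and (c) follows from (21) and (2).

**Step 3: Rate.** Let $\underline c>0$ be a modulus of strong convexity. Choose an integer $n_0$ such that $n_0h$ is at least every generator's $t_r$. Fix $k$ and put

$$
t_+:=t_{k+n_0+1},\qquad I:=[t_{k+1},t_+],\qquad \mathcal D:=V(t_k)-V(t_+).
$$

By (19), $\int_{t_k}^{t_+}\|z\|^2\le C\mathcal D$, and $\Delta_{j,l}^2\le C\mathcal D$ for $k\le l\le k+n_0$. By (12), the oscillations of $q_j$, $\alpha_j$ and $e_j$ on $I$ are at most $C\sqrt{\mathcal D}$. Condition (6) then gives $\sup_I\|e\|^2\le C\mathcal D$.

Choose $s\in I$ at which (7) holds and $\|z(s)\|^2\le C\mathcal D$. At that time $(T\dot q+\pi+\omega)^T(q-q^*)\le0$. Since $\nabla J(q)=\pi+e$, strong convexity yields

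$$
J(q)-J(q^*)\le(e-T\dot q-\omega)^T(q-q^*)-\frac{\underline c}{2}\|q-q^*\|^2\le\frac{\|e-T\dot q-\omega\|^2}{2\underline c}\le C\mathcal D.
$$

It follows that $V(s)\le C\mathcal D$, and (20) gives $U(t_+)\le C\mathcal D$. The integral term of $V(t_+)$ is also at most $C\mathcal D$. Hence $V(t_+)\le C\,(V(t_k)-V(t_+))$, that is,

$$
V(t_+)\le\frac{C}{1+C}\,V(t_k).
$$

The constant does not depend on $k$. Iteration and (20) prove (d). ∎

### C. Proof of Theorem 2

Choose $\ell^*$ such that every $J_j'$ belongs to $\mathcal C_{\ell^*}$ and $2^{\ell^*}$ is at least the true latency. Condition (5) remains valid when $h$ increases, so no audit fails at level $\ell^*$. The market therefore stays at some level $\ell\le\ell^*$ from some time $t_0$ onward. The true costs and latency need not satisfy (8) at this level.

By the Arzelà–Ascoli theorem, $\mathcal C_\ell$ is compact under locally uniform convergence. Fix $j$. The sets of functions that explain its bids at the successive audits are nonempty and nested. They are closed, because the endpoints of the interval in (5) depend continuously on the marginal cost. Hence one function $\mu_j\in\mathcal C_\ell$ explains all of its bids on $[t_0,\infty)$.

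Consider the virtual costs with derivatives $\mu_j$. They satisfy Assumption 1 with $\bar c_j=2^\ell$, and (8) holds. The observed trajectory is rational for them. Since (1), (4) and (7) do not involve the costs, Theorem 1(b) applies to this trajectory. It therefore converges, with $\omega\to0$ and $-\bar\pi\in N(\bar q)$.

Responsiveness with respect to the true costs gives $\bar\pi=\nabla J(\bar q)$. Now (2) completes the proof. ∎

### D. Proof of Theorem 3

Literal quantity bids lie in the hyperplane $\mathbf 1^Tu=\mathbf 1^Td$. For literal price bids, continuity of $q^*(w)$ shows that slack lines remain slack for small $w$. The bids then lie in the span of $\mathbf 1$ and at most $n-2$ columns of $H$. In both cases $\partial u/\partial w$ is singular, and we use only this property.

**Step 1: The market contains an integrator.** Write the Jacobian of $(f,r)$ in $(\xi,u)$ in blocks $A_{11},A_{12},A_{21},A_{22}$. Take $v\ne0$ with $(\partial u/\partial w)v=0$, and let $\zeta:=(\partial\xi/\partial w)v$. Differentiating the equilibrium equations gives

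$$
A_{11}\zeta=0,\qquad A_{21}\zeta=-(\partial r/\partial w)v\ne0.
$$

Thus $A_{11}$ is singular. Define $P(s):=A_{22}+A_{21}(sI-A_{11})^{-1}A_{12}$. Then

$$
\det(A_{11}-sI)\det P(s)=\det\begin{bmatrix}A_{11}-sI&A_{12}\\A_{21}&A_{22}\end{bmatrix}.
$$

The right side is nonzero at $s=0$, so $\det P$ has a pole there. Choose an inclusion-minimal set $S$ of generators whose principal minor has a pole at zero. With $k:=|S|$, write

$$
\det P_{SS}(s)=a\,s^{-\ell}(1+O(s)),\qquad a\in\mathbb R\setminus\{0\},\quad \ell\ge1.
$$

Set $\gamma_j=0$ for $j\notin S$ for now. It suffices to make the linearized system in $(\xi,u_S)$ have a monodromy matrix with spectral radius greater than one. This system is the restriction of the full linearization to an invariant subspace, so the full monodromy matrix has the same property. By continuity, the property persists when the zero step sizes are replaced by small positive constants. The $C^1$ period map of (10) then has an unstable fixed point, by the principle of linearized instability.

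**Step 2: Instability with constant step sizes.** Let $\gamma_j=\gamma$ on $S$. The characteristic polynomial is $\det(sI-A_{11})$ times

$$
\det(sI-\gamma P_{SS}(s))=\sum_{S'\subseteq S}s^{k-|S'|}(-\gamma)^{|S'|}\det P_{S'S'}(s).
$$

Substitute $s=\gamma^{k/(k+\ell)}\sigma$ and divide by $\gamma^{k^2/(k+\ell)}$. All proper principal minors are bounded near zero. As $\gamma\to0$, the expression therefore converges, locally uniformly on $\sigma\ne0$, to

$$
\sigma^k+(-1)^ka\,\sigma^{-\ell}.
$$

Its zeros are the $k+\ell$ equally spaced solutions of $\sigma^{k+\ell}=(-1)^{k+1}a$. One of them has positive real part if $k+\ell\ge3$, or if $k=\ell=1$ and $a>0$. In these cases Hurwitz's theorem gives an eigenvalue with positive real part for small $\gamma$, and we are done.

**Step 3: Reduction to an oscillator.** It remains to treat $S=\{j\}$, $\ell=1$ and $a<0$. The linearized system has the form

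$$
\dot x=\big(A+\gamma(t)bc^T\big)x,\qquad G(s):=c^T(sI-A)^{-1}b=\frac{P_{jj}(s)}{s}=\frac{a}{s^2}(1+O(s)).
$$

The controllable and unobservable subspaces of $(A,b,c)$ are invariant for every value of $\gamma$. A minimal realization is thus a diagonal block of a block triangular form, and we may assume minimality. Each eigenvalue of $A$ then has one Jordan block, whose size is its order as a pole of $G$.

If an eigenvalue of $A$ has positive real part, a small constant $\gamma$ gives instability. The same holds if an eigenvalue $s_0$ on the imaginary axis has order $\ell'\ge3$. To see this, substitute $s=s_0+\gamma^{1/\ell'}\sigma$ in $1=\gamma G(s)$ and argue as in Step 2. We may therefore assume that neither occurs.

Let $\gamma(t)=\varepsilon^2\mu(\varepsilon t)$, where $\mu$ is bounded and has period $\Theta$. Use complex Jordan coordinates. Write the coordinates of each block of size two with eigenvalue $i\nu$, $\nu\in\mathbb R$, as $(X_\nu,\varepsilon Y_\nu)$. Write all remaining coordinates as $\varepsilon^{1/2}Z$. Up to linear terms with coefficients $O(\varepsilon^{3/2})$, the system becomes

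$$
\begin{aligned}
\dot X_\nu&=i\nu X_\nu+\varepsilon Y_\nu,\\
\dot Y_\nu&=i\nu Y_\nu+\varepsilon\mu(\varepsilon t)\,b_\nu\sum_{\nu'}c_{\nu'}X_{\nu'},\\
\dot Z&=A'Z.
\end{aligned} \tag{22}
$$

Here $b_\nu$ is the second entry of $b$ in the block and $c_\nu$ is the first entry of $c$. In particular, $b_0c_0=a$.

The matrix $\exp(A't)$ is bounded for $t\ge0$. By Gronwall's inequality, the forward transition matrices of (22) are bounded on $[0,\Theta/\varepsilon]$, uniformly in $\varepsilon$. The omitted terms therefore change the monodromy matrix by $O(\varepsilon^{1/2})$.

In (22), multiply $X_\nu$ and $Y_\nu$ by $\exp(-i\nu t)$ and use the slow time $t'=\varepsilon t$. The equations for $(X,Y)$ now have bounded coefficients on $[0,\Theta]$. Those coupling different blocks carry the factor $\exp(i(\nu'-\nu)t'/\varepsilon)$, so they tend weakly to zero by the Riemann–Lebesgue lemma. The fundamental matrices are uniformly bounded and uniformly Lipschitz. Every uniform limit of them solves the decoupled integral equation, and hence they converge to its unique solution.

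Consequently, the monodromy matrix is within $o(1)$ of a block diagonal matrix that is bounded uniformly in $\varepsilon$. The block for $\nu=0$ is the monodromy matrix of

$$
X''=-|a|\,\mu(t')\,X. \tag{23}
$$

**Step 4: Resonance.** Put $\Omega_1:=\sqrt{|a|}$ and $\Omega_2:=\sqrt{(1+\delta)|a|}$. In each period, let $\mu=1$ for a time $\pi/(2\Omega_1)$ and then $\mu=1+\delta$ for a time $\pi/(2\Omega_2)$, where $\pi$ denotes the circle constant. The monodromy matrix of (23) is

$$
\begin{bmatrix}0&1/\Omega_2\\-\Omega_2&0\end{bmatrix}
\begin{bmatrix}0&1/\Omega_1\\-\Omega_1&0\end{bmatrix}
=-\begin{bmatrix}\Omega_1/\Omega_2&0\\0&\Omega_2/\Omega_1\end{bmatrix}.
$$

Its spectral radius is $\sqrt{1+\delta}>1$. The spectral radius is uniformly continuous on bounded sets of matrices. The true monodromy matrix therefore has spectral radius greater than one for small $\varepsilon$, and Step 1 completes the proof. ∎

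### E. Proof of Corollary 2

Near an uncongested optimum, the projected multipliers $\eta$ in each market of [1] remain zero if they start at zero. Restrict to such solutions and measure angles relative to one bus. With quadratic costs, each loop then has the form (10) with $f$ and $r$ affine.

In each affine system, the equilibrium equations impose equal bus frequencies and $\mathbf 1^T(q-d)=0$, and hence $\omega=0$. They also impose $\nabla J(q)+w=\lambda\mathbf 1$. These conditions determine $q$, $\lambda$ and the relative angles uniquely. The remaining equations give $p=q$ in the quantity market and $\alpha=\lambda\mathbf 1$ in both price markets. In the regularized market, they also make the virtual dispatch equal to $q$.

Each affine system thus has a unique equilibrium, which is therefore nondegenerate, and its bids are literal. Theorem 3 gives solutions that start arbitrarily close to the equilibrium and leave a fixed small neighborhood of it. Until they leave, they also solve the original projected system. ∎
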